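# Steady-State Error of the First Order Moment Closure for Networks of Convex Integrate-and-Fire Neurons with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Population density models of adapting neurons are usually reduced to one dimension by giving every neuron the mean adaptation current. We ask how much the applied current must be changed to make this first order moment closure reproduce a steady-state firing rate exactly. We consider all-to-all networks with white noise, a reflecting boundary at the reset voltage, and a constant adaptation time constant. For a convex nonlinearity and purely spike-triggered adaptation, we prove that the required change lies between $-(2+\sqrt5)\,w_{jump}$ and $w_{jump}/2$, whatever the noise level, coupling and time scales. Subthreshold adaptation widens each bound by at most the range of $W_\infty$. The constant $1/2$ is optimal, the constant $2+\sqrt5$ cannot be lowered below $1$, and without convexity it cannot be replaced by any constant. For spike-triggered adaptation and any smooth nonlinearity, we also show that at steady state the closure assumption has mean absolute error less than $w_{jump}$, and that the adaptation variable is less variable than Poisson shot noise.

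## 1 Introduction

The population density equation for a network of two-dimensional integrate-and-fire neurons is hard to solve, and most analyses begin by reducing it. The standard reduction replaces the conditional mean $\langle w|v\rangle$ of the adaptation variable by its mean $\langle w\rangle$ [1–5]. It is usually justified by assuming that adaptation is slow, or that the jump $w_{jump}$ at each spike is small.

Nicola, Ly and Campbell [1, Appendix C] proposed a justification that involves no time scales. They assumed, with support from simulations, that $\langle w|v\rangle$ stays in an interval of length $w_{jump}$ whose lower end is $\langle w|v_{peak}\rangle$. The closure would then misplace the current felt by a neuron by at most one jump.

This suggests a question about the closed system itself: are its steady states always correct up to a change in the applied current of a few jumps? There is reason for doubt. With noise and slow adaptation the standard deviation of $w$ is of order $\sqrt{w_{jump}}$. Moreover, below rheobase the firing rate depends exponentially on $w/\sigma^2$, so the coefficients of an expansion in the fluctuations of $w$ grow without bound as the noise level $\sigma$ decreases.

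Here we show that, in the setting of [1] with a constant adaptation time constant, the answer depends on the shape of the nonlinearity $F$. If $F$ is convex and adaptation is spike-triggered, fewer than five jumps always suffice. If $F$ is arbitrary, no fixed number does. Convexity holds for the leaky, Izhikevich, adaptive exponential and quartic models.

The models and the basic identity are introduced in sections 1.1 and 1.2. Section 2 treats spike-triggered adaptation. We examine the closure assumption in section 2.1, bound the resulting error in sections 2.2 and 2.3, and test the bounds on examples in section 2.4. In section 3 we restore subthreshold adaptation and state the result for the network.

### 1.1 2-Dimensional Neural Models with White Noise

Write $v_r=v_{reset}$, $v_p=v_{peak}$, $\gamma=w_{jump}>0$ and $\tau=\tau_W>0$. In the large network limit each neuron obeys

$$
dv=(f(v)-w)\,dt+\sigma\,dB+dK,\qquad \tau\dot w=W_\infty(v)-w,\qquad f(v)=F(v)+I+gs(e_r-v). \tag{1}
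$$

Here $B$ is a Brownian motion and $\sigma>0$. As in [1], the voltage is confined to $[v_r,v_p]$, and $K$ is the term that reflects it at $v_r$. When $v$ reaches $v_p$ it is reset to $v_r$, and $w$ increases by $\gamma$. We assume that $F$ is $C^1$ and $W_\infty$ is Lipschitz. Note that $f$ is convex exactly when $F$ is.

The synaptic variable satisfies $\dot s=-s/\tau_s+s_{jump}\nu$, where $\nu$ is the firing rate. A *steady state of the network* is a stationary solution of (1), with $s$ constant, whose rate satisfies $s=\tau_ss_{jump}\nu$. It need not be stable.

The closed system of [1] replaces $w$ by a single variable $\bar w$:

$$
\partial_t\rho=-\partial_v\Big[(f-\bar w)\rho-\tfrac{\sigma^2}{2}\partial_v\rho\Big],\qquad 
\dot{\bar w}=\frac{\int W_\infty\rho\,dv-\bar w}{\tau}+\gamma\nu . \tag{2}
$$

The equation for $s$ is unchanged, $\rho(v_p)=0$, and the flux equals $\nu$ at both ends of the interval. At a steady state of (2) the rate is $1/T(\bar w)$, where

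$$
T(a)=\frac{2}{\sigma^2}\iint_{v_r<x<y<v_p}\exp\Big(-\frac2{\sigma^2}\int_x^y(f-a)\Big)\,dx\,dy . \tag{3}
$$

This is the mean interspike interval of a neuron whose adaptation is frozen at $a$. The function $T$ is log-convex, hence convex, and increases strictly from $0$ to $\infty$. For any rate $\nu>0$ there is therefore a unique **effective adaptation** $w_*=w_*(\nu)$ with

$$T(w_*)=1/\nu .$$

The closure asserts that $w_*$ is the mean of $w$. Their difference is the error we wish to bound.

### 1.2 Population Density Methods

In this section and in section 2 we take $W_\infty=0$, fix $f$, and consider any stationary solution of (1). Such a solution exists, and it has $w\ge0$, $0<\nu<\infty$ and finite moments of all orders (Appendix A). We multiply time by $\sigma^2/2$ and divide all currents by $\sigma^2/2$. This sets $\sigma^2=2$ and leaves our statements unchanged.

Let $\langle\cdot\rangle$ denote the stationary average. Let $\langle\cdot\rangle_{sp}$ denote the average over spikes, with $w$ evaluated just before the jump, and let $P_{sp}$ be the corresponding probability. Put

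$$\bar w=\langle w\rangle,\qquad V=\operatorname{Var}w,\qquad w_{sp}=\langle w\rangle_{sp}.$$

The density vanishes at $v_p$, so $w_{sp}$ takes the place of $\langle w|v_{peak}\rangle$.

Let $H$ be $C^2$ in $v$ and $C^1$ in $w$, with derivatives of polynomial growth and $H_v(v_r,w)=0$. Itô's formula gives the weak form of the population density equation:

$$
\big\langle H_{vv}+(f-w)H_v-\tau^{-1}wH_w\big\rangle=\nu\,\big\langle H(v_p,w)-H(v_r,w+\gamma)\big\rangle_{sp}. \tag{4}
$$

Our test functions come from the frozen neuron. Fix a level $a\in\mathbb R$ and put $z=w-a$. For continuous $h(v)$, let $A_h$ solve $A''+(f-a)A'=h$ with $A(v_r)=A'(v_r)=0$. Thus

$$
A_h'(y)=\int_{v_r}^y h(x)\,e^{-\int_x^y(f-a)}\,dx . \tag{5}
$$

Taking $H=G(w)A_h(v)$ in (4) yields

$$
\langle Gh\rangle=\nu A_h(v_p)\langle G\rangle_{sp}+\langle zGA_h'\rangle+\tau^{-1}\langle wG'A_h\rangle . \tag{6}
$$

We will need the functions

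$$
\phi=A_1,\quad q=\phi',\qquad \psi=A_q=\partial_a\phi,\quad \ell=\psi'/q,\qquad \chi=A_{q^2},\quad \kappa=\chi'/q .
$$

They satisfy $\phi(v_p)=T(a)$ and $\psi(v_p)=T'(a)$, and $2\chi(v_p)$ is the variance of the frozen interspike interval. Direct differentiation gives

$$
q'=1-(f-a)q,\qquad \ell'=1-\ell/q,\qquad \kappa'=q-\kappa/q, \tag{7}
$$

and all three functions vanish at $v_r$. In particular $0\le\kappa\le\phi$.

Since $\psi'=\partial_aq$, the number $\ell(y)$ is the mean of $y-x$ under the exponential weight in (5). So $0\le\ell\le v_p-v_r$. We set

$$
\lambda=\max\ell,\qquad \bar\ell=\frac{T'}{T}=\frac{\int \ell q}{\int q}\le\lambda .
$$

Finally, $[h]=A_h(v_p)/T$ is the mean of $h$ under the steady-state voltage density of the frozen neuron.

## 2 The Error of the First Order Moment Closure

### 2.1 The conditional distribution of $w$

Taking $H=w$ and $H=w^2$ in (4) gives $\bar w=\tau\gamma\nu$ and $\langle w^2\rangle=\bar w\,(w_{sp}+\gamma/2)$. Since $w$ is not constant, it follows that

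$$
\bar w-w_{sp}=\frac\gamma2-\frac V{\bar w}<\frac\gamma2 . \tag{8}
$$

The first theorem proves the lower half of the assumption in [1, Appendix C], and shows that the upper half holds on average.

**Theorem 1.** *Let $W_\infty=0$ and let $F$ be any $C^1$ function. Every stationary solution of (1) has the following properties.*

*(a) For every $a$, $P(w>a\,|\,v)\ge P_{sp}(w>a)$ almost surely. Consequently*

$$
\langle w|v\rangle\ge w_{sp},\qquad 0\le\bar w-w_{sp}<\gamma/2,\qquad \big\langle\,|\langle w|v\rangle-\bar w|\,\big\rangle<\gamma .
$$

*(b) Let $Z$ be the stationary process that decays with time constant $\tau$ and jumps by $\gamma$ at Poisson times of rate $\nu$. Then $\langle G(w)\rangle\le E\,G(Z)$ for every convex $G$.*

The law of $Z$ is the approximation to the marginal density of $w$ used in [1, section 3.1]. By (b) and Jensen's inequality, the true marginal lies in the convex order between that approximation and a point mass at $\bar w$.

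*Proof.* (a) Let $h\ge0$, so that $A_h\ge0$ and $A_h'\ge0$. Let $G$ be smooth and nondecreasing, equal to $0$ for $w\le a$ and to $1$ for $w\ge a+\varepsilon$. The last two terms of (6) are nonnegative. If $G$ is replaced by $1-G$, their sum is at most $\varepsilon\max A_h'$. Letting $\varepsilon\to0$ and writing $\pi=P_{sp}(w>a)$, we obtain

$$
\langle h\mathbf 1_{w>a}\rangle\ge\nu A_h(v_p)\,\pi,\qquad 
\langle h\mathbf 1_{w\le a}\rangle\le\nu A_h(v_p)(1-\pi). \tag{9}
$$

Hence $(1-\pi)\langle h\mathbf 1_{w>a}\rangle\ge\pi\langle h\mathbf 1_{w\le a}\rangle$, that is, $\langle h\mathbf 1_{w>a}\rangle\ge\pi\langle h\rangle$. As $h\ge0$ is arbitrary, this proves the first claim.

Integrating over $a\ge0$ gives $\langle w|v\rangle\ge w_{sp}$, and so $\bar w\ge w_{sp}$. The remaining claims follow from (8) and

$$
\big\langle\,|\langle w|v\rangle-\bar w|\,\big\rangle=2\big\langle(\bar w-\langle w|v\rangle)^+\big\rangle\le2(\bar w-w_{sp}).
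$$

(b) By monotone approximation we may assume that $G$ is smooth with bounded first and second derivatives. Let $Z_t$ be the shot noise started at $0$, and set $G_t(w)=E\,G(we^{-t/\tau}+Z_t)$. Then $G_t$ is convex, so $D_t(w)=G_t(w+\gamma)-G_t(w)$ is nondecreasing. Also $\partial_tG_t=-wG_t'/\tau+\nu D_t$. By (4) with $H=G_t$, and then by (a),

$$
\frac{d}{dt}\langle G_t\rangle=\nu\big(\langle D_t\rangle-\langle D_t\rangle_{sp}\big)\ge0 .
$$

Letting $t\to\infty$ completes the proof. ∎

### 2.2 The effective adaptation for a general nonlinearity

An error that is small on average could still matter, if it were concentrated at rarely visited voltages that control the firing rate. To study this, apply (6) with $(G,h)=(1,1)$, $(z,1)$ and $(z,q)$:

$$
\langle zq\rangle=1-\nu T, \tag{10}
$$

$$
\bar w-a=\nu T\,(w_{sp}-a)+\langle z^2q\rangle+\tau^{-1}\langle w\phi\rangle, \tag{11}
$$

$$
\langle zq\rangle=\nu T'\,(w_{sp}-a)+\langle z^2q\ell\rangle+\tau^{-1}\langle w\psi\rangle . \tag{12}
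$$

Now choose $a=w_*$, so that $\nu T=1$. Equation (10) says that $w_*$ is a weighted average of the conditional mean:

$$
w_*=\big\langle q\,\langle w|v\rangle\big\rangle\big/\langle q\rangle . \tag{13}
$$

Equations (11) and (12) become

$$
\bar w-w_{sp}=\langle z^2q\rangle+\tau^{-1}\langle w\phi\rangle,\qquad
\bar\ell\,(w_*-w_{sp})=\langle z^2q\ell\rangle+\tau^{-1}\langle w\psi\rangle . \tag{14}
$$

Since $0\le\ell\le\lambda$ and $0\le\psi\le\lambda\phi$, we have

$$0\le w_*-w_{sp}\le(\lambda/\bar\ell)(\bar w-w_{sp}).$$

Subtracting $\bar w-w_{sp}$ and using (8) proves the following.

**Theorem 2.** *Let $W_\infty=0$ and let $F$ be any $C^1$ function. For every stationary solution of (1),*

$$
-\frac\gamma2<w_*-\bar w\le\frac\gamma2\Big(\frac{\lambda}{\bar\ell}-1\Big),
$$

*where $\lambda$ and $\bar\ell$ are evaluated at $a=w_*$.*

The ratio $\lambda/\bar\ell$ can be computed by quadrature from the frozen neuron. It is not bounded uniformly in the parameters, even for the leaky model, so a uniform upper bound needs a further argument.

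### 2.3 The convex case

**Theorem 3.** *Let $W_\infty=0$ and let $F$ be $C^1$ and convex. For every stationary solution of (1),*

$$
-\frac\gamma2<w_*-\bar w\le(2+\sqrt5)\,\gamma .
$$

Convexity enters only through the following inequality for the frozen neuron, which is proved in Appendix B.

**Lemma 1.** *If $f$ is $C^1$ and convex, then $\lambda\,\chi(v_p)\le2\,T\,T'$ at every level $a$.*

Equivalently, the squared coefficient of variation $c_v^2=2\chi(v_p)/T^2$ of the frozen interspike interval is at most $4\bar\ell/\lambda$. Thus when the factor in Theorem 2 is large, the neuron fires regularly. We now show that this regularity reduces the fluctuations of $w$ enough to compensate.

*Proof of Theorem 3.* Only the upper bound remains. Write $w_*-\bar w=\gamma+2u$. We may assume $u>\gamma$, since otherwise $w_*-\bar w\le3\gamma$. Choose the level

$$a=w_*-u,\qquad\text{so that}\qquad a-\bar w=\gamma+u .$$

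At this level define

$$
k=\nu T'(a),\qquad \delta=\langle zq\rangle,\qquad X=\langle z^2q\rangle .
$$

By (10) and the convexity of $T$,

$$
\delta=\nu\big(T(w_*)-T(a)\big)\ge uk . \tag{15}
$$

*Step 1: a lower bound on $X$.* We have $\tau^{-1}\langle w\psi\rangle\le T'\bar w/\tau=\gamma k$. Theorem 1 gives $a-w_{sp}\ge\gamma+u$. So (12) implies

$$k(\gamma+u)\le\lambda X+\gamma k-\delta .$$

With (15) this becomes

$$
2uk\le\lambda X . \tag{16}
$$

*Step 2: removing the jumps.* Let $\theta=\phi(v)/T\in[0,1]$, and let

$$
\xi(t)=\tau^{-1}\int_{-\infty}^te^{-(t-t')/\tau}\theta(t')\,dt'\in[0,1],\qquad \hat w=w+\gamma(\theta-\xi).
$$

At a spike $w$ rises by $\gamma$ and $\theta$ falls from $1$ to $0$, so $\hat w$ is continuous. It is stationary, and $\langle\hat w\rangle=\bar w$ because $\langle\xi\rangle=\langle\theta\rangle$. The reflection does not contribute to $d\phi(v)$, because $q(v_r)=0$. With $c=\gamma/T$, Itô's formula gives

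$$
d\hat w=\big(-\hat w/\tau+c-c\,zq\big)\,dt+\sqrt2\,c\,q\,dB .
$$

Stationarity of $(\hat w-\bar w)^2$ then yields

$$
\tau^{-1}\operatorname{Var}\hat w+c\,\langle(\hat w-\bar w)zq\rangle=c^2\langle q^2\rangle . \tag{17}
$$

*Step 3: an upper bound on $X$.* By (6) with $G=1$ and $h=q^2$,

$$\langle q^2\rangle=\nu\chi(v_p)+\langle zq\kappa\rangle .$$

Also $\hat w-\bar w=z+(\gamma+u)+\gamma(\theta-\xi)$. Substituting both expressions in (17) and dropping the variance, we find

$$
X+(\gamma+u)\delta\le c\,\nu\chi(v_p)+\gamma\Big\langle zq\Big(\xi-\frac{\phi-\kappa}{T}\Big)\Big\rangle . \tag{18}
$$

By Lemma 1, the first term on the right is at most $2\gamma k/\lambda$.

Both $\xi$ and $(\phi-\kappa)/T$ lie in $[0,1]$. The second term is therefore at most

$$\gamma\langle|z|q\rangle=\gamma\delta+2\gamma\langle z^-q\rangle,\qquad z^-=\max(-z,0).$$

The second inequality in (9), with $h=q$, gives $\langle q\mathbf 1_{w\le a}\rangle\le k$. Hence $\langle z^-q\rangle\le\sqrt{Xk}$ by the Cauchy–Schwarz inequality. Using (15) once more, (18) becomes

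$$
X+u^2k\le\frac{2\gamma k}{\lambda}+2\gamma\sqrt{Xk}. \tag{19}
$$

*Step 4: eliminating $\lambda$.* Put $Y=X/k$. By (16), $2/\lambda\le Y/u$. So (19) gives

$$
u^2\le2\gamma\sqrt Y-\Big(1-\frac\gamma u\Big)Y\le\frac{\gamma^2}{1-\gamma/u}.
$$

Thus $u(u-\gamma)\le\gamma^2$, which means $u\le(1+\sqrt5)\gamma/2$. It follows that $w_*-\bar w=\gamma+2u\le(2+\sqrt5)\gamma$. ∎

### 2.4 Examples

The examples are uncoupled populations with $W_\infty=0$. The first two use the limit of slow adaptation. Fix $f$, $\sigma$ and $a_0>0$, and let $\gamma\to0$ with $\tau\gamma=a_0T(a_0)$. We prove in Appendix C that

$$
\frac{w_*-\bar w}{\gamma}\longrightarrow
\frac{c_v^2}{2}\,\frac{a_0\bar\ell}{1+a_0\bar\ell}\Big(\frac{TT''}{2T'^2}-1\Big)+\Big[\frac{\psi}{T'}-\frac\phi T\Big], \tag{20}
$$

with all quantities evaluated at $a=a_0$. The last term lies in $[-1,1]$.

**Convexity cannot be dropped.** We place a narrow barrier in front of a wide region with no drift. Take $[v_r,v_p]=[0,1]$, $\sigma^2=2$ and $f=a_0-U'$. Here $U\ge0$ is smooth, supported in $[\varepsilon,2\varepsilon]$, and satisfies

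$$\varepsilon\int_\varepsilon^{2\varepsilon}e^U=M\ge1 .$$

For $j=0,1,2$,

$$
T^{(j)}(a_0)=\iint_{0<x<y<1}(y-x)^je^{U(y)-U(x)}\,dx\,dy .
$$

Fix $M$ and let $\varepsilon\to0$. The region $y>2\varepsilon$ contributes $1/2$, $1/6$ and $1/12$ in the limit. The region $y\le2\varepsilon$ contributes between $M$ and $2M+\varepsilon^2$ when $j=0$, and $O(\varepsilon)$ when $j=1,2$. For small $\varepsilon$ we therefore have

$$M\le T\le2M+1,\qquad \frac{TT''}{2T'^2}\ge M .$$

On $[\varepsilon,2\varepsilon]$ we have $q\ge\varepsilon e^U$, so

$$
\chi(v_p)\ge\varepsilon^2\iint_{\varepsilon<x<y<2\varepsilon}e^{U(x)+U(y)}\,dx\,dy=M^2/2 .
$$

Hence $c_v^2\ge1/9$. These quantities depend only on $U$, so we may choose $a_0=1/\bar\ell$. The limit (20) is then at least $(M-1)/36-1$, which is arbitrarily large.

By (13), $\langle w|v\rangle$ also exceeds $\bar w$ by arbitrarily many jumps on a set of positive probability. The interval assumed in [1, Appendix C] therefore does not exist for general $F$.

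**The constant $1/2$ is optimal.** Take the leaky model on $[0,1]$, with $f-a_0=p_0(v)=\mu+1-v$ in the original units and $\mu>0$. Let $N=2/\sigma^2\to\infty$, so that the rescaled drift is $Np_0$. Laplace's method in (5) gives $Nq\to1/p_0$ and $N^2\psi'\to1/p_0^2$, boundedly on $(0,1]$. It also shows that $T''$ and $\chi(v_p)$ are $O(N^{-3})$.

Thus $c_v\to0$ while $TT''/T'^2$ stays bounded, and the first term of (20) vanishes. The average $[\cdot]$ tends to the average with weight $1/p_0$, so $[\phi/T]\to1/2$. The function $\psi/T'$ tends to a limit that is at most $\mu/p_0$. The limit of (20) is therefore at most

$$-\frac12+\frac1{\log(1+1/\mu)},$$

which tends to $-1/2$ as $\mu\to0$.

**The upper constant is at least $1$.** In the original units, take $\gamma=1$ and $f(v)=1+v$ on $[0,L]$ with $L\ge1$. At time $t$ after a spike, $w\ge e^{-t/\tau}$. The solution of $\dot v=v+1-e^{-t/\tau}$ with $v(0)=0$ is at most $e^t/(1+\tau)$. By comparison,

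$$\liminf_{\sigma\to0}1/\nu\ge t_0=\log\big(L(1+\tau)\big).$$

On the other hand $T(1-2/\tau)\to\log(1+L\tau/2)<t_0$ as $\sigma\to0$. For small $\sigma$ we thus have $w_*>1-2/\tau$ and $\bar w=\tau\nu\le2\tau/t_0$. Choosing first $\tau$ and then $L$ large shows that the constant $2+\sqrt5$ cannot be replaced by any number below $1$.

## 3 Steady States of the Coupled Network

We now allow a general $W_\infty$. Let $W_{min}$ and $W_{max}$ be its extreme values on $[v_r,v_p]$, and put $\Omega=W_{max}-W_{min}$. For $W_\infty=bv$ this is $|b|(v_p-v_r)$.

**Theorem 4.** *Let $F$ be $C^1$ and convex, and consider any steady state of the network (1), with applied current $I$ and rate $\nu$. There is a unique current $\tilde I$ at which the closed system (2), with all other parameters unchanged, has a steady state with the same $\nu$ and $s$. It satisfies*

$$
-(2+\sqrt5)\,w_{jump}-\Omega\ \le\ \tilde I-I\ <\ \tfrac12w_{jump}+\Omega .
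$$

*The upper bound holds without convexity.*

*Proof.* Fix $s$ at its steady-state value. This determines $f$, $T$ and the function $w_*(\cdot)$. The function

$$\Psi(r)=w_*(r)-\tau\gamma r$$

is strictly decreasing in $r>0$.

The closed system at current $\tilde I$ has a steady state with rate $\nu$ exactly when its adaptation variable equals both $w_*(\nu)+\tilde I-I$ and $[W_\infty]+\tau\gamma\nu$. Here $[\cdot]$ is taken at the level $w_*(\nu)$. Hence

$$
\tilde I-I=[W_\infty]-\Psi(\nu). \tag{21}
$$

For a constant $e$, let $\nu_e$ be the rate of a stationary neuron with drift $f-e$ and purely spike-triggered adaptation. Its effective adaptation is $w_*(\nu_e)-e$, and its mean adaptation is $\tau\gamma\nu_e$. Theorems 2 and 3 give

$$-\gamma/2<\Psi(\nu_e)-e\le(2+\sqrt5)\gamma .$$

The comparison principle in Appendix A gives $\nu_{W_{max}}\le\nu\le\nu_{W_{min}}$. Therefore

$$
W_{min}-\gamma/2<\Psi(\nu)\le W_{max}+(2+\sqrt5)\gamma .
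$$

Since $W_{min}\le[W_\infty]\le W_{max}$, the theorem follows from (21). ∎

Thus, at each coupling strength, every point of the network's steady-state bifurcation diagram lies within a fixed horizontal distance of the diagram of the closed system. This includes points on unstable branches and at folds.

For an uncoupled population with $W_\infty=0$ and convex $F$, the bound can be stated directly in terms of rates. The rate $\nu_{cl}$ of the closed system solves $\Psi(\nu_{cl})=0$, and $\Psi$ decreases with slope at least $\tau\gamma$ in absolute value. Hence

$$
-\frac{2+\sqrt5}{\tau_W}\le\nu-\nu_{cl}<\frac1{2\tau_W}.
$$

The closure miscounts by fewer than five spikes per adaptation time constant, whatever the size of the jump.

## 4 Discussion

We measured the error of the first order moment closure by the change in applied current that would correct it. For convex models with spike-triggered adaptation and a reflecting reset, this error at steady state is at most an absolute multiple of $w_{jump}$. No separation of time scales is needed. The essential property is Lemma 1, which says that a convex neuron cannot be both irregular and very unevenly sensitive to its input.

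Ly and Tranchina [6] examined moment closures for population density models and found that higher order closures can fail. We do not close the moment hierarchy. The term $\langle w^2|v\rangle$, which leads to the possibly ill-posed equation in [1, section 2.2], appears in (11) and (12) with a definite sign and is estimated.

Corrections to the mean adaptation approximation have been computed in several regimes. Hertäg, Durstewitz and Brunel [7] expanded in the ratio of time constants, and also averaged the frozen rate over an approximate distribution of $w$. Formula (20) is an expansion of this general type, and we use it only to construct examples. Schwalger and Lindner [8] obtained the stationary joint density for weak noise, and Urdapilleta [9] treated weak adaptation. Muller et al. [10] went beyond mean adaptation with a master equation for the adaptation variable. These works give approximations, and a recent review still describes the mean-only closure as heuristic in the setting of master-equation models [11]. To our knowledge, Theorems 2–4 are the first error bounds for the closure that hold at every noise level, jump size and adaptation time constant.

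Several ingredients are borrowed. The interval of length $w_{jump}$ is the idea of [1]. The proof of Theorem 1(b) is a generator comparison of the kind used in Stein's method [12]. The function $\theta$ is the mean-return-time phase [13] of the frozen neuron, and (17) is a quadratic drift identity like the one behind Kingman's bound for queues [14]. A discrete-time relative of our comparison principle, for adaptive-threshold neurons, appears in [15].

The results have limitations. They concern steady states, and say nothing about stability or bursting. They use the reflecting boundary through the inequality $\phi\ge0$, so they do not cover the extended voltage domain of [1, Appendix A]. The universal bounds are also wide for any particular model. For the chattering neuron of [1], Theorem 4 gives approximately $-0.13\le\tilde I-I\le0.026$.

Two questions remain open for convex $F$. We have located the best upper constant in Theorem 3 only within $[1,\,2+\sqrt5]$. We have also not decided whether $\langle w|v\rangle-\bar w$ is bounded pointwise by a fixed multiple of $w_{jump}$.

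## Appendix A: Stationary Solutions and a Comparison Principle

**Moments.** For a stationary solution, variation of constants gives

$$
w(t)=e(t)+\gamma\sum_{t_k\le t}e^{-(t-t_k)/\tau},\qquad
e(t)=\tau^{-1}\int_{-\infty}^te^{-(t-t')/\tau}W_\infty(v(t'))\,dt', \tag{22}
$$

where the $t_k$ are the spike times. Note that $W_{min}\le e(t)\le W_{max}$.

The voltage drift is therefore bounded above. Given the past, each interspike interval exceeds $1$ with probability bounded away from zero. The number of spikes in a unit interval thus has a geometric tail, and $w$ has all moments under both $\langle\cdot\rangle$ and $\langle\cdot\rangle_{sp}$. If $\nu$ were zero, $w$ would be bounded and the noise would carry $v$ to $v_p$. So $0<\nu<\infty$.

**Existence for $W_\infty=0$.** Start from $(v_r,x)$ with $x\ge0$, and let $t_1$ be the first spike time. The next post-spike value of $w$ is $xe^{-t_1/\tau}+\gamma$.

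Comparison with a neuron having $w\equiv0$ shows that $\sup_xE_xe^{-t_1/\tau}<1$. After time $\tau\log^+x$ we have $w\le1$ until the spike, so $E_xt_1\le\tau\log^+x+T(1)$. By Girsanov's theorem, the law of $t_1$ is weakly continuous in $x$.

The post-spike values thus form a Feller chain with bounded means. By the Krylov–Bogoliubov argument it has an invariant law with finite mean, and under this law the mean interspike interval is finite. Palm inversion gives a stationary solution of (1).

**Comparison.** Consider two stationary neurons, driven for $t>0$ by the same Brownian motion. Suppose neuron $i$ has drift $f(v_i)-e_i(t)-w_i$, where $w_i$ is the spike-triggered sum in (22), and suppose $e_1(t)\ge e_2(t)$. We claim that $\nu_1\le\nu_2$.

Let $t^{(i)}_k$ be the $k$th positive spike time of neuron $i$, with $t_0^{(2)}=0$, and put $m=\lceil w_2(0)/\gamma\rceil+1$. We show by induction that $t^{(2)}_k\le t^{(1)}_{k+m}$. This is clear for $k=0$.

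Assume it holds up to $k$. If $t^{(2)}_{k+1}\le t^{(1)}_{k+m}$, there is nothing to prove. Otherwise, consider the period from $t^{(1)}_{k+m}$ until the next spike of either neuron. Throughout it $w_2\le w_1$. Indeed, the first $m$ spikes of neuron 1 outweigh the remnant of $w_2(0)$, and each of the $k$ spikes of neuron 2 is matched with a spike of neuron 1 that is at least as recent.

At the start of this period $v_1=v_r\le v_2$. Gronwall's inequality for $(v_1-v_2)^+$ shows that $v_1\le v_2$ persists. Hence neuron 2 fires no later than neuron 1, which completes the induction.

The spike counts therefore satisfy $N_1(t)\le N_2(t)+m$. Taking expectations and dividing by $t\to\infty$ proves the claim. By (22), it applies to the neurons compared in Theorem 4.

## Appendix B: Proof of Lemma 1

Write $p=f-a$, and let $P$ be an antiderivative of $p$.

**Step 1: the shapes of $q$ and $\ell$.** By (7),

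$$(e^Pq')'=-p'\,q\,e^P,\qquad q'(v_r)=1 .$$

Let $m$ be the first zero of $q'$, or $m=v_p$ if there is none. Then $q$ increases on $[v_r,m]$.

If $m<v_p$, then $p'$ is positive somewhere to the left of $m$. By convexity $p'>0$ on $[m,v_p]$. So $q$ decreases there, and $p\ge p(m)=1/q(m)>0$.

Again by (7),

$$\big(qe^P(q-\ell)\big)'=qe^Pq' .$$

Thus $q-\ell$ is positive on $(v_r,m]$ and changes sign at most once. Let $n\ge m$ be its zero in $(m,v_p]$, or $n=v_p$ if there is none. Since $\ell'=(q-\ell)/q$, the function $\ell$ increases on $[v_r,n]$ and decreases afterwards. Therefore

$$
\lambda=\ell(n)\le q(n),\qquad\text{with equality if }n<v_p .
$$

**Step 2: $\lambda\le2\ell(m)$.** This is trivial if $m=v_p$. Otherwise translate and rescale the voltage so that $m=0$ and $\ell(0)=1$. The rescaling multiplies $q$ and $\ell$ by the same factor and preserves convexity.

Put $q_0=q(0)$ and $E(t)=\exp\int_0^tp$. For $t\ge0$, let $H(t)=E(-t)$ if $-t\ge v_r$, and $H(t)=0$ otherwise. Then

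$$\int_0^\infty H\,dt=\int_0^\infty tH\,dt=q_0 .$$

For $0\le y\le v_p$,

$$
q(y)=\frac{q_0+\int_0^yE}{E(y)},\qquad
\ell(y)=\frac{(y+1)q_0+\int_0^y(y-t)E(t)\,dt}{q_0+\int_0^yE}. \tag{23}
$$

Convexity gives $\int_{-t}^tp\ge2tp(0)=2t/q_0$ whenever $[-t,t]\subset[v_r,v_p]$. So $H(t)\le E(t)e^{-2t/q_0}$ for $0\le t\le v_p$, and

$$
(y-1)q_0=\int_0^\infty(y-t)H(t)\,dt\le\int_0^y(y-t)E(t)e^{-2t/q_0}\,dt . \tag{24}
$$

*Suppose $n\le2$.* By (24), the numerator of $\ell(n)$ in (23) is at most $2q_0+2\int_0^n(n-t)E\,dt$. Since $E$ is increasing on $[0,n]$,

$$2\int_0^n(n-t)E\,dt\le n\int_0^nE\le2\int_0^nE .$$

Hence $\lambda\le2$.

*Suppose $n>2$.* Then $\lambda\le q(n)\le q(2)\le q_0$, so we may assume $q_0>2$. Write $E(2)=e^{2j}$. Since $\log E$ is convex on $[0,2]$, we have $E(t)\le e^{jt}$ there. Define the strictly increasing function

$$
Q(x)=\int_0^2(2-t)e^{xt}\,dt=\frac{e^{2x}-1-2x}{x^2}=\sum_{i\ge0}\frac{2^{i+2}}{(i+2)!}\,x^i .
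$$

Inequality (24) with $y=2$ gives $q_0\le Q(j-2/q_0)$.

Every coefficient of the series is at most $2$, so $Q(x)\le2/(1-x)$ for $0\le x<1$. In particular $Q(1-2/q_0)\le q_0$. It follows that $j\ge1$. Now (23) gives

$$
\lambda\le q(2)\le e^{-2j}\Big(Q(j)+\frac{e^{2j}}j\Big)\le\frac1{j^2}+\frac1j\le2 .
$$

**Step 3: the variance.** Return to the original voltage scale, and put $\beta=\chi'/\psi'=\kappa/\ell$. By (5), $\beta(y)$ is a weighted average of $q$ over $[v_r,y]$. By (7),

$$\beta'=(q-\beta)/\ell .$$

We show that $\beta\le2T/\lambda$ on each of three intervals.

- On $[m,n]$, Step 2 gives $\beta\le\phi/\ell(m)\le2T/\lambda$.
- On $(v_r,m]$, $q$ increases, so $\beta\le q$. Hence $\beta$ is nondecreasing there and $\beta\le\beta(m)$.
- On $[n,v_p]$, when $n<v_p$, we have $q\le q(n)=\lambda$. Hence $\beta\le\max(\beta(n),\lambda)$. On $[v_r,n]$ we have $0\le\ell'\le1$ and $\ell\le q$, so $\lambda^2/2=\int_{v_r}^n\ell\ell'\le\int_{v_r}^nq\le T$. Thus $\lambda\le2T/\lambda$.

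Therefore $\chi'\le(2T/\lambda)\psi'$ everywhere. Integrating over $[v_r,v_p]$ proves the lemma. ∎

## Appendix C: The Limit of Slow Adaptation

We prove (20). Put $\Gamma=\tau\gamma=a_0T(a_0)$ and take the level $a=w_*$.

By Theorem 2, $w_*>-\gamma/2$. Since $T$ is log-convex, $\bar\ell$ is nondecreasing in $a$, and so it stays bounded away from zero. Also $\lambda\le v_p-v_r$. Theorem 2 now gives $w_*-\bar w=O(\gamma)$. Because $\bar w=\Gamma/T(w_*)$ and $a\mapsto a-\Gamma/T(a)$ is strictly increasing, both $w_*$ and $\bar w$ tend to $a_0$.

The $j$th cumulant of the shot noise $Z$ is $\bar w\gamma^{j-1}/j$. By Theorem 1(b), the second and fourth central moments of $w$ are $O(\gamma)$ and $O(\gamma^2)$. Hence

$$
\langle|z|\rangle=O(\gamma^{1/2}),\qquad \langle z^2\rangle=V+O(\gamma^2),\qquad\langle|z|^3\rangle=O(\gamma^{3/2}).
$$

Let $h$ be any of $\phi$, $\psi$, $q$, $q\ell$. These are bounded uniformly for $a$ near $a_0$. The function $A_{h-[h]}$ vanishes at $v_p$, and $1/\tau=O(\gamma)$. Applying (6) to $h-[h]$ with $G=1$ and $G=z^2$ therefore gives

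$$
\langle h\rangle=[h]+O(\gamma^{1/2}),\qquad\langle z^2h\rangle=V[h]+O(\gamma^{3/2}).
$$

The first estimate also gives $\tau^{-1}\langle wh\rangle=\gamma[h]/T+o(\gamma)$.

The required averages are

$$
[q]=\bar\ell,\qquad[q\ell]=\frac{T''}{2T},\qquad[\phi]=\frac T2(1-c_v^2).
$$

They follow from $A_q=\partial_a\phi$, $A_{q\ell}=\tfrac12\partial_a^2\phi$ and $A_{\phi+q^2}=\tfrac12\phi^2$.

Combining (8) with the first identity in (14), we obtain

$$
V\Big(\bar\ell+\frac1{a_0}\Big)=\frac{\gamma c_v^2}2+o(\gamma).
$$

Dividing the second identity in (14) by $\bar\ell$ and subtracting the first, we obtain

$$
w_*-\bar w=V\bar\ell\,\Big(\frac{TT''}{2T'^2}-1\Big)+\gamma\Big[\frac\psi{T'}-\frac\phi T\Big]+o(\gamma).
$$

These two equations give (20). ∎
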